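\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Set-Wise Stationarity Certifies Coverage\\ in Front-Descent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

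\begin{document}
\maketitle

\begin{abstract}
Front Descent methods for smooth multi-objective optimization drive all the points of their lists to Pareto-stationarity. Since stationarity is checked one point at a time, it is not expected to reveal anything about the solutions that are still missing. We show that, for the points generated by these methods, it does. Our results hold for the unmodified algorithm on generic problems with $m$ objectives and $n\ge 3m-2$ variables, under a starting condition that keeps the list from collapsing onto the boundary of the front. In the strongly convex case, the largest stationarity residual among the points generated in one iteration equals, up to constant factors, their Hausdorff distance from the whole Pareto set. Without convexity, an iteration whose residuals are all below $\varepsilon$ must end with $\Omega(\varepsilon^{-(m-1)})$ points. Hence the largest residual cannot vanish superlinearly, even with Newton directions. For two strongly convex objectives, we prove that refinement steps cease only after the entire Pareto set is covered to the order of the prescribed accuracy, and that slowly vanishing thresholds give convergence to the entire Pareto set.
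\end{abstract}

\section{Introduction}
We consider the reconstruction of the Pareto set of the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\;F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
where $m\ge2$ and $F$ is smooth. A finite list of solutions is a good answer to \eqref{eq:prob} if it has two qualities. It must be \emph{accurate}: each of its points is nearly optimal. It must also provide \emph{coverage}: each optimal trade-off is nearly attained by one of its points.

Descent methods, originally devised for a single point \cite{FDS,FS}, have been extended to lists in \cite{CLLS,LM}. The \emph{Front Descent} (FD) framework of Lapucci, Mansueto and Pucci \cite{LMP} alternates refinement steps, which improve all the objectives, with exploration steps, which improve a subset of them. Its accuracy is well understood. If $\Theta(X)\le0$ denotes the stationarity measure of the worst point of $X$, then the lists satisfy $\Theta(X^k)\to0$, and $\mathcal O(\epsilon^{-m})$ iterations suffice to get $\Theta(X^k)\ge-\epsilon$. Related guarantees exist for derivative-free \cite{CDGR,LL}, high-order \cite{CDLL} and nonmonotone \cite{Man} list-based methods.

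None of these results concerns coverage. Indeed, a single Pareto optimal point forms a list with $\Theta=0$. For this reason, \cite{LMP} warns that a stopping test on $\Theta$ may fire too early, and leaves the analysis of spread to future work. Where coverage guarantees are available, they come from a device built for that purpose, such as a grid of weights or a continuation scheme \cite{BDK,LAC}, or global lower bounds \cite{EKMS}. FD has no such device.

Our starting point is a phenomenon reported in \cite{LMP}. When FD runs with a fixed stationarity threshold, refinement eventually stops, and the points found by exploration are stationary enough from birth. We ask what this event says about the list:
\begin{quote}
\emph{Can an iteration of FD generate only nearly stationary points while a part of the Pareto set is still uncovered?}
\end{quote}

Generically it cannot, unless the list has collapsed onto the boundary of the front. The reason is that exploration takes the \emph{longest} trial step that is not dominated. A long step leaves the stationary set. So, if all the new points are nearly stationary, all the long steps were rejected, and each rejection shows that some further region is already occupied.

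We turn this observation into four results. Let $Y^k$ be the set of the points generated at iteration $k$, and let $r_k=\sqrt{-2\Theta(Y^k)}$ be their largest residual. We assume a nondegeneracy condition, which is generic for $n\ge3m-2$ (Proposition~\ref{prop:generic}).

First, for every smooth monotone preference, the preferred point of the list is $\mathcal O(r_k)$-stationary for that preference, or else for a proper subset of the objectives (Theorem~\ref{thm:pref}). No convexity is needed.

The other results require a starting point that is not dominated by the boundary of the stationary set. The second one is that $|X^{k+1}|\ge c\,r_k^{-(m-1)}$, and consequently $|\Theta(Y^k)|\ge c\,9^{-k}$ (Theorem~\ref{thm:size}). Thus the superlinear rate that \cite{LMP} proves for individual Newton sequences does not extend to the sets of generated points. Unlike worst-case lower bounds, such as those in \cite{Sam} for single-point methods, this one holds on every nondegenerate instance.

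Third, for strongly convex objectives, $r_k$ bounds the Hausdorff distance between $Y^k$ and the Pareto set from above and from below (Theorem~\ref{thm:hausdorff}). To our knowledge, this is the first such error bound for a front descent method.

Fourth, for two strongly convex objectives we obtain a bound in terms of the filtered lists $X^k$ alone (Theorem~\ref{thm:two}). It shows that the end of refinement certifies coverage, and that the unmodified algorithm recovers the whole Pareto set if its thresholds decrease slowly (Corollary~\ref{cor:two}). We do not know whether this last step extends to $m\ge3$.

Two ingredients are adapted from earlier work. Bounding a gradient by the length of unsuccessful steps along a positive spanning set is the classical argument of direct search \cite{KLT}. Our genericity proof is a standard transversality argument; the genericity of the first of our three nondegeneracy conditions was proved, for strongly convex problems, by Hamada et al.\ \cite{HHIKT}.

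Section~\ref{sec:prelim} fixes the notation and recalls the algorithm. Section~\ref{sec:expl} studies what can be deduced from short exploration steps. Section~\ref{sec:nondeg} shows that, generically, nearly stationary points can only come from short steps. The main results are in Section~\ref{sec:cover}. Section~\ref{sec:examples} shows that the hypotheses cannot be dropped, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts}
Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. A point $x$ \emph{weakly dominates} $y$ if $F(x)\le F(y)$, and \emph{dominates} $y$ if, in addition, $F(x)\ne F(y)$. We write $J$ for the Jacobian of $F$, $\Delta$ for the unit simplex of $\R^m$, $[m]=\{1,\ldots,m\}$ and $f_\lambda=\lambda^\top F$. Index sets $I\subseteq[m]$ are always nonempty.

The \emph{steepest descent direction} $v^I(x)$ for the objectives in $I$ is the minimizer of $\max_{j\in I}\nabla f_j(x)^\top d+\frac12\|d\|^2$. By duality \cite{FS}, $-v^I(x)$ is the point of minimum norm in $\conv\{\nabla f_j(x): j\in I\}$. We set $v=v^{[m]}$ and, for a finite set $X$,
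\[
\theta(x)=-\tfrac12\|v(x)\|^2,\qquad \Theta(X)=\min_{x\in X}\theta(x).
\]
We call $\|v(x)\|=\min_{\lambda\in\Delta}\|\nabla f_\lambda(x)\|$ the \emph{residual} of $x$. A point is \emph{Pareto-stationary} if its residual is zero. We also need
\[
\beta(x)=\min_{I\subsetneq[m]}\|v^I(x)\|=\min\big\{\|\nabla f_\xi(x)\| : \xi\in\Delta,\ \textstyle\min_j\xi_j=0\big\}.
\]
The zeros of $\beta$ are the points that are stationary for a proper subset of the objectives. They play the role of the boundary of the stationary set \cite{GPD}.

The following hypotheses hold throughout. Apart from the second derivatives, they are the regularity hypotheses of the complexity theorem in \cite{LMP}.

\begin{assumption}\label{ass:base}
$F$ is of class $C^2$ and every $\nabla f_j$ is $L$-Lipschitz. The initial list $X^0$ is a finite set of mutually nondominated points, and $\cL=\bigcup_{j}\{x: f_j(x)\le f_j(x_0)\}$ is compact for some $x_0\in X^0$.
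\end{assumption}

The functions $\|v(\cdot)\|$ and $\beta$ are then $L$-Lipschitz, being minima of $L$-Lipschitz functions.

\subsection{Front Descent}
Algorithm~\ref{alg:fd} restates one iteration of the method of \cite{LMP}. To \emph{insert} a point means to add it to the current list $\hat X$ and to delete the points it dominates. The parameters are $\alpha_0>0$, $\delta,\gamma\in(0,1)$, $0<\Gamma_1\le1\le\Gamma_2$ and thresholds $\sigma_k\ge0$. We write $\mathcal D(x,d)=\max_j\nabla f_j(x)^\top d$. The conditions on $d$ allow steepest descent and safeguarded Newton, Quasi-Newton and Barzilai--Borwein directions.

\begin{algorithm}[htb]
\caption{Iteration $k$ of Front Descent}\label{alg:fd}
\begin{algorithmic}[1]
\STATE $\hat X=X^k$
\FORALL{$x\in X^k$ that still belong to $\hat X$ when their turn comes}
  \IF{$\theta(x)<-\sigma_k$}
    \STATE choose $d$ with $\mathcal D(x,d)\le-\Gamma_1\|v(x)\|^2$ and $\|d\|\le\Gamma_2\|v(x)\|$
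    \STATE \emph{(refinement)} $z=x+\alpha d$, where $\alpha$ is the largest of the values $\alpha_0\delta^h$, $h=0,1,\ldots$, with $F(x+\alpha d)\le F(x)+\gamma\alpha\mathcal D(x,d)\one$
  \ELSE
    \STATE $z=x$
  \ENDIF
  \STATE insert $z$
  \FORALL{$I\subsetneq[m]$ with $v^I(z)\ne0$, as long as $z\in\hat X$}
    \STATE \emph{(exploration)} insert the first of the \emph{trial points} $z+\alpha_0\delta^hv^I(z)$, $h=0,1,\ldots$, that is not weakly dominated by a point of $\hat X$
  \ENDFOR
\ENDFOR
\STATE $X^{k+1}=\hat X$
\end{algorithmic}
\end{algorithm}

The line searches terminate, and the list consists at all times of mutually nondominated points \cite[Sec.~5.1]{LMP}. Both loops may be run in any order. The set-wise convergence theorem of \cite{LMP} restricts the order slightly; we need this restriction only in Corollary~\ref{cor:two}.

\begin{assumption}\label{ass:order}
The first point processed at iteration $k$ minimizes $\theta$ over $X^k$.
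\end{assumption}

\begin{theorem}[{\cite[Sec.~5.2]{LMP}}]\label{thm:source}
Let Assumption~\ref{ass:order} hold. If $\sigma_k=\sigma>0$ for all $k$, there is $\bar k$ such that $\Theta(X^k)\ge-\sigma$ for all $k\ge\bar k$. If $\sigma_k\to0$, then $\Theta(X^k)\to0$.
\end{theorem}

We now name the quantities that describe an iteration.

\begin{definition}
Let $Y^k$ be the set of all the points inserted at iteration $k$, and let
\[
r_k=\max_{y\in Y^k}\|v(y)\|=\sqrt{-2\Theta(Y^k)}.
\]
Let $s_k$ be the largest length $\|y-z\|$ of an exploration step accepted at iteration $k$, with $s_k=0$ if there is none. The exploration from $z$ is \emph{interrupted} if one of the points it inserts dominates $z$.
\end{definition}

Thus $Y^k$ is the next list before the dominated points are filtered out.

\begin{lemma}\label{lem:book}
\begin{enumerate}[(a)]
\item A point that is weakly dominated by a member of the list remains so at all later times.
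\item $X^0\subseteq\cL$, $X^{k+1}\subseteq Y^k\subseteq\cL$ and $|Y^k|\le(2^m-1)|X^k|$.
\item If an exploration search at iteration $k$ accepts the index $h$, then each of its trial points with index at most $h$ is weakly dominated by a point of $X^{k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A point is deleted only by a point that dominates it. This gives (a), and (c) follows. By (a), the list always contains some $w$ with $F(w)\le F(x_0)$. No member $y$ has $F(w)<F(y)$, so $y\in\cL$. Each point of $X^k$ is either deleted or inserted again as $z$, and it causes at most $1+(2^m-2)$ insertions.
\end{proof}

We fix a closed ball $\cB$ that contains $x+\alpha v^I(x)$ for all $x\in\cL$, $I\subseteq[m]$ and $\alpha\in[0,\alpha_0]$, and we set
\[
M=\max_{x\in\cB,\;j\in[m]}\|\nabla f_j(x)\|,\qquad \hat\alpha=\min\{\alpha_0,1/L\},\qquad c_1=\frac{m(2m+1)}{\delta\hat\alpha}\ \ge L.
\]

\section{Characterization of Exploration Steps}\label{sec:expl}
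We test the coverage of a list by letting a decision maker pick her favorite point from it.

\begin{definition}
A \emph{preference} is a function $\varphi=u\circ F$, with $u\in C^1(\R^m)$ and $\nabla u\ge0$, such that $\nabla\varphi$ is $L$-Lipschitz on $\cB$ and $\|\nabla u(F(x))\|_1\le1$ for $x\in\cB$.
\end{definition}

Every $f_\lambda$ with $\lambda\in\Delta$ is a preference. The last two conditions are only a normalization: any nondecreasing $u$ with locally Lipschitz gradient meets them after multiplication by a small positive constant. If $x$ weakly dominates $y$, then $\varphi(x)\le\varphi(y)$.

The algorithm does not know $\varphi$. Still, one of its directions is always a good descent direction for $\varphi$, however badly conditioned the gradients are. The proof uses the barycentric subdivision, with minimum-norm points in place of barycenters.

\begin{lemma}\label{lem:chain}
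Let $z\in\R^n$, $\lambda\in\Delta$ and $g=\nabla f_\lambda(z)$. There is $I\subseteq[m]$ such that
\[
\|v^I(z)\|\ge\frac{\|g\|}{m},\qquad g^\top v^I(z)\le-\frac{\|g\|\,\|v^I(z)\|}{m}.
\]
\end{lemma}
\begin{proof}
Put $g_I=-v^I(z)$ and let $S$ be the support of $\lambda$. We first show, by induction on $|S|$, that $g$ is a convex combination $\sum_{i=1}^q t_ig_{I_i}$ with $S\supseteq I_1\supsetneq\cdots\supsetneq I_q$. Write $g_S=\nabla f_\xi(z)$, with $\xi\in\Delta$ supported in $S$, and let $t=\min\{\lambda_j/\xi_j:\xi_j>0\}\le1$. If $t=1$, then $\lambda=\xi$ and $g=g_S$; this includes the case $|S|=1$. Otherwise $\lambda=t\xi+(1-t)\lambda'$, where the support of $\lambda'\in\Delta$ is strictly contained in $S$, and the induction hypothesis applies to $\lambda'$.

If $I'\subseteq I$, the optimality condition of the minimum-norm point $g_I$ gives $g_{I'}^\top g_I\ge\|g_I\|^2\ge0$. So the vectors $g_{I_i}$ have pairwise nonnegative inner products. Since $q\le m$, some index $i$ satisfies $t_i\|g_{I_i}\|\ge\|g\|/m$. For this index, $\|g_{I_i}\|\ge\|g\|/m$ and
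\[
g^\top g_{I_i}\ge t_i\|g_{I_i}\|^2\ge\|g\|\,\|g_{I_i}\|/m. \qedhere
\]
\end{proof}

Along such a direction, some trial point is better than a whole neighborhood of $z$.

\begin{lemma}\label{lem:trial}
Let $\varphi$ be a preference, $z\in\cL$, $g=\nabla\varphi(z)$, $d=v^I(z)$ and $s\ge0$. Assume that
\[
g^\top d\le-\|g\|\,\|d\|/m,\qquad \min\{\|g\|,\,m\|d\|\}>c_1s .
\]
Then some trial point $\hat y=z+\alpha_0\delta^hd$ satisfies $\|\hat y-z\|>s$ and $\varphi(\hat y)<\varphi(y)$ for all $y\in\cB$ with $\|y-z\|\le s$.
\end{lemma}
\begin{proof}
Let $G=\min\{\|g\|/m,\|d\|\}$, and take the first $h$ such that $\ell=\alpha_0\delta^h\|d\|\le\hat\alpha G$. Since $\alpha_0\|d\|\ge\hat\alpha G$, we have $\ell\ge\delta\hat\alpha G>(2m+1)s$. Moreover, $Ls\le L\ell\le\|g\|/m$. Therefore
\begin{align*}
\varphi(\hat y)&\le\varphi(z)-\frac{\|g\|\ell}{m}+\frac{L\ell^2}{2}\le\varphi(z)-\frac{\|g\|}{2m}\,\ell,\\
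\varphi(y)&\ge\varphi(z)-\|g\|s-\frac{Ls^2}{2}\ge\varphi(z)-\frac{\|g\|}{2m}\,(2m+1)s. \qedhere
\end{align*}
\end{proof}

The good direction may be skipped because of an interruption. With short steps and small residuals, this only happens where $\beta$ is small.

\begin{lemma}\label{lem:interrupt}
Let $y=z+\alpha v^I(z)\ne z$, with $I\subsetneq[m]$ and $\alpha>0$. If $F(y)\le F(z)$, then
$\beta(z)\le\max\{2\|v(z)\|,\,L\|y-z\|\}$.
\end{lemma}
\begin{proof}
Put $b=\beta(z)$, $\bar g=-v(z)$, $g_I=-v^I(z)$ and $\ell=\|y-z\|$, and assume $b>2\|\bar g\|$. Let $Q$ be the convex hull of the $m$ gradients at $z$. A point of the relative boundary of $Q$ lies in the hull of a proper subset of them, so its norm is at least $b$. Hence $\bar g$ lies in the relative interior of $Q$, and it is orthogonal to $w=g_I-\bar g$. Note that $w\ne0$, as $\|g_I\|\ge b$.

The ray from $\bar g$ in the direction $-w$ meets the relative boundary of $Q$ at a point $g'=\bar g-tw$, with $t>0$. By Pythagoras' theorem, $t\|w\|\ge\frac{\sqrt3}{2}b$ and $\|w\|\ge\frac{\sqrt3}{2}\|g_I\|$. Thus
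\[
g_I^\top g'=\|\bar g\|^2-t\|w\|^2\le\tfrac14b\|g_I\|-\tfrac34b\|g_I\|=-\tfrac12b\|g_I\|.
\]
Writing $g'=\nabla f_\lambda(z)$ with $\lambda\in\Delta$, we get $0\ge f_\lambda(y)-f_\lambda(z)\ge\frac12b\ell-\frac12L\ell^2$, that is, $b\le L\ell$.
\end{proof}

The three lemmas yield an estimate with explicit constants, valid on every problem.

\begin{proposition}\label{prop:steps}
Let $\varphi$ be a preference and let $y$ minimize $\varphi$ over $X^{k+1}$. Then
\[
\min\{\|\nabla\varphi(y)\|,\,\beta(y)\}\le mr_k+2c_1s_k .
\]
If no exploration is interrupted at iteration $k$, the same bound holds for $\|\nabla\varphi(y)\|$.
\end{proposition}
\begin{proof}
Since $y\in Y^k$, it either is one of the points $z$ of iteration $k$ or was found by exploring from one of them. In both cases, $z\in Y^k$ and $\|y-z\|\le s_k$. If the exploration from $z$ is interrupted, Lemma~\ref{lem:interrupt} gives $\beta(y)\le\beta(z)+Ls_k\le2r_k+2Ls_k$, which suffices.

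Assume it is not interrupted, and let $g=\nabla\varphi(z)$. It is enough to show that $\|g\|\le\max\{mr_k,c_1s_k\}$, since $\|\nabla\varphi(y)\|\le\|g\|+Ls_k$. Suppose the contrary. We have $g=\omega\nabla f_\lambda(z)$ for some $\lambda\in\Delta$ and $\omega\in(0,1]$. By Lemma~\ref{lem:chain}, some $d=v^I(z)$ satisfies $g^\top d\le-\|g\|\|d\|/m$ and $m\|d\|\ge\|g\|$. In particular $\|d\|>r_k\ge\|v(z)\|$. So $I$ is a proper subset, and the search along $d$ is carried out.

Lemma~\ref{lem:trial}, with $s=s_k$, provides a trial point $\hat y$ with $\varphi(\hat y)<\varphi(y)$ that is farther from $z$ than the accepted one. By Lemma~\ref{lem:book}(c), a point of $X^{k+1}$ weakly dominates $\hat y$. This contradicts the choice of $y$.
\end{proof}

\section{Nondegenerate Problems}\label{sec:nondeg}
Our next goal is to remove $s_k$ from Proposition~\ref{prop:steps}. This is possible when the exploration directions point out of the stationary set. Let $W(p)$ denote the linear span of $\nabla f_1(p),\ldots,\nabla f_m(p)$.

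\begin{definition}
$F$ is \emph{nondegenerate} if the following hold at every Pareto-stationary point $p$.
\begin{enumerate}[label=(N\arabic*)]
\item The $m$ gradients are affinely independent. In particular, a unique $\lambda\in\Delta$ satisfies $\nabla f_\lambda(p)=0$.
\item For this $\lambda$, we have $\nabla^2f_\lambda(p)w\notin W(p)$ for all nonzero $w\in W(p)$.
\item The affine space $p+W(p)$ contains no other Pareto-stationary point.
\end{enumerate}
\end{definition}

Condition (N3) says that no chord of the stationary set issuing from $p$ lies in the span of the gradients. Condition (N2) says the same of the tangents. None of the conditions involves the algorithm.

\begin{lemma}\label{lem:short}
Let $F$ be nondegenerate. There are $\tau,\rho_0>0$ and $\kappa\ge1$ such that:
\begin{enumerate}[(a)]
\item $\|J(x)^\top\xi\|\ge\tau\|\xi\|$ whenever $\one^\top\xi=0$, $x\in\cL$ and $\|v(x)\|\le\rho_0$;
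\item $\|y-z\|\le\kappa\max\{\|v(z)\|,\|v(y)\|\}$ whenever $z,y\in\cL$ and $y=z+\alpha v^I(z)$ with $\alpha\in[0,\alpha_0]$.
\end{enumerate}
In particular, $s_k\le\kappa r_k$ for all $k$.
\end{lemma}
\begin{proof}
If (a) failed, compactness would give a stationary point $p$ and a unit vector $\xi$ with $\one^\top\xi=0$ and $J(p)^\top\xi=0$, against (N1).

Suppose that (b) fails. Then there are $z_i$ and $y_i=z_i+\alpha_iv^{I_i}(z_i)$ in $\cL$ with $\ell_i=\|y_i-z_i\|>0$ and $\|v(z_i)\|+\|v(y_i)\|=o(\ell_i)$. Choose $\lambda_i,\lambda_i',\xi_i\in\Delta$ such that
\[
v(z_i)=-J(z_i)^\top\lambda_i,\qquad v(y_i)=-J(y_i)^\top\lambda_i',\qquad v^{I_i}(z_i)=-J(z_i)^\top\xi_i .
\]
Along a subsequence, $z_i\to p$, $y_i\to q$, $\lambda_i\to\lambda$, $\lambda_i'\to\lambda'$, and $w_i=(y_i-z_i)/\ell_i$ tends to a unit vector $w$. As $\ell_i$ is bounded, $p$ and $q$ are stationary, with multipliers $\lambda$ and $\lambda'$. We have
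\[
w_i=J(z_i)^\top\frac{\alpha_i(\lambda_i-\xi_i)}{\ell_i}+\frac{\alpha_iv(z_i)}{\ell_i},
\]
and the last term tends to zero. By (a), the vectors $\alpha_i(\lambda_i-\xi_i)/\ell_i$ are bounded, so $w\in W(p)$. Since $q-p$ is a multiple of $w$, (N3) gives $q=p$, and then (N1) gives $\lambda'=\lambda$. Consequently
\[
o(1)=\frac{\nabla f_{\lambda_i'}(y_i)-\nabla f_{\lambda_i}(z_i)}{\ell_i}=\nabla^2f_\lambda(p)w+J(z_i)^\top\frac{\lambda_i'-\lambda_i}{\ell_i}+o(1).
\]
By (a) again, $(\lambda_i'-\lambda_i)/\ell_i$ is bounded. Hence $\nabla^2f_\lambda(p)w\in W(p)$, which contradicts (N2).
\end{proof}

Nondegeneracy is the typical case as soon as there are enough variables: four for two objectives, seven for three.

\begin{proposition}\label{prop:generic}
Let $F$ be of class $C^3$ and $n\ge3m-2$. For Lebesgue-almost all symmetric matrices $A_1,\ldots,A_m$ and vectors $b_1,\ldots,b_m$, the map with components $f_j(x)+\frac12x^\top A_jx+b_j^\top x$ is nondegenerate.
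\end{proposition}
\begin{proof}
In this proof, $J$ and $f_\lambda$ refer to the perturbed map. Let $\lambda,\lambda'\in\R^m$ range over the vectors with sum one, and $\xi,\zeta\in\R^m$ over the vectors with sum zero, with $\xi\ne0$. Let $p,w\in\R^n$, with $w\ne0$. At a stationary point $p$, every vector of $W(p)$ has the form $J(p)^\top\zeta$, because a multiple of the multiplier can be subtracted from its coefficients. So, if (N1), (N2) or (N3) fails, the corresponding system below has a solution:
\begin{align*}
&J(p)^\top\lambda=0, && J(p)^\top\xi=0;\\
&J(p)^\top\lambda=0, && J(p)^\top\xi-w=0, && \nabla^2f_\lambda(p)w-J(p)^\top\zeta=0;\\
&J(p)^\top\lambda=0, && J(p)^\top\xi-w=0, && J(p+w)^\top\lambda'=0.
\end{align*}
The first system has $2n$ equations and $n+2(m-1)<2n$ unknowns. The other two have $3n$ equations and $2n+3(m-1)<3n$ unknowns.

The left-hand sides are $C^1$ in the unknowns and the parameters $(A_j,b_j)$, and their derivative with respect to the parameters is onto. Indeed, $\lambda$ and $\xi$ are linearly independent, so the vectors $b_j$ move the first two blocks arbitrarily. Adding the same symmetric matrix $A$ to all the $A_j$, and $-Ap$ to all the $b_j$, leaves $J(p)$ unchanged and moves the third block by $Aw$, which is an arbitrary vector.

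For each system, the pairs of unknowns and parameters that solve it therefore form a $C^1$ manifold of smaller dimension than the parameter space. Its projection onto that space has measure zero.
\end{proof}

If the $f_j$ are bounded below, Assumption~\ref{ass:base} on $F$ is preserved by all the perturbations with positive definite $A_j$. Strong convexity is preserved by all small perturbations.

\section{Coverage Analysis}\label{sec:cover}
From now on $F$ is nondegenerate. Unless stated otherwise, constants depend only on $F$, $X^0$, $\alpha_0$ and $\delta$. They do not depend on $k$, the thresholds, the refinement directions or the order of the loops.

\subsection{Results for General Smooth Objectives}
Proposition~\ref{prop:steps} and Lemma~\ref{lem:short} combine into our first main result.

\begin{theorem}\label{thm:pref}
Let $C_0=m+2c_1\kappa$. For every $k$, every preference $\varphi$ and every minimizer $y$ of $\varphi$ over $X^{k+1}$,
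\[
\min\{\|\nabla\varphi(y)\|,\,\beta(y)\}\le C_0r_k .
\]
If no exploration is interrupted at iteration $k$, then $\|\nabla\varphi(y)\|\le C_0r_k$, and in particular
\begin{equation}\label{eq:swap}
\max_{\lambda\in\Delta}\ \min_{y\in X^{k+1}}\|\nabla f_\lambda(y)\|\ \le\ C_0\,\max_{y\in Y^k}\ \min_{\lambda\in\Delta}\|\nabla f_\lambda(y)\|.
\end{equation}
\end{theorem}
\begin{proof}
Substitute $s_k\le\kappa r_k$ in Proposition~\ref{prop:steps}. For \eqref{eq:swap}, take $\varphi=f_\lambda$.
\end{proof}

Inequality \eqref{eq:swap} exchanges two quantifiers: if every point is nearly stationary for some weight, then every weight has some nearly stationary point. To control the alternative in which $\beta(y)$ is small, we need one starting point away from the boundary.

\begin{assumption}\label{ass:anchor}
$X^0$ contains an \emph{anchor}, that is, a point $\bar x$ that is not weakly dominated by any zero of $\beta$.
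\end{assumption}

For two strongly convex objectives with minimizers $a_1$ and $a_2$, this means $f_1(\bar x)<f_1(a_2)$ and $f_2(\bar x)<f_2(a_1)$. If an anchor first appears in a later list, the results below apply with that list as $X^0$. By compactness, there are $\eta,\beta_0>0$ such that
\begin{equation}\label{eq:anchor}
\beta(x)\ge\beta_0\qquad\text{for all }x\in\cL\text{ with }F(x)\le F(\bar x)+\eta\one .
\end{equation}

A single point can only satisfy a narrow range of preferences. Accuracy therefore has a price in list size.

\begin{theorem}\label{thm:size}
Under Assumption~\ref{ass:anchor}, there are $c,c'>0$ such that, for all $k$,
\[
|X^{k+1}|\,r_k^{m-1}\ge c\qquad\text{and}\qquad |\Theta(Y^k)|\ge c'(2^m-1)^{-2k/(m-1)}\ge c'\,9^{-k}.
\]
In particular, FD evaluates $F$ at $\Omega(\epsilon^{-(m-1)/2})$ points before completing an iteration with $\Theta(Y^k)\ge-\epsilon$.
\end{theorem}
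\begin{proof}
Let $D>0$ bound the oscillation of every $f_j$ on $\cL$, and let $\epsilon_2=\eta^2/(2D)$. For $\lambda\in\Delta$, define
\[
\varphi_\lambda(x)=\epsilon_1\Big(\epsilon_2f_\lambda(x)+\tfrac12\big\|(F(x)-F(\bar x))_+\big\|^2\Big),
\]
where $(\cdot)_+$ is the componentwise positive part. We fix $\epsilon_1>0$ so small that all the $\varphi_\lambda$ are preferences. Let $y_\lambda$ minimize $\varphi_\lambda$ over $X^{k+1}$. By Lemma~\ref{lem:book}(a), some $w\in X^{k+1}$ weakly dominates $\bar x$. From $\varphi_\lambda(y_\lambda)\le\varphi_\lambda(w)$ we get $\|(F(y_\lambda)-F(\bar x))_+\|^2\le2\epsilon_2D=\eta^2$. Hence $\beta(y_\lambda)\ge\beta_0$, by \eqref{eq:anchor}.

Since $|X^{k+1}|\ge1$, for the first inequality we may assume $r_k<\min\{\rho_0,\beta_0/C_0\}$. Theorem~\ref{thm:pref} then gives $\|\nabla\varphi_\lambda(y_\lambda)\|\le C_0r_k$ for all $\lambda$. If $y_\lambda=y_{\lambda'}=y$, Lemma~\ref{lem:short}(a) yields
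\[
\epsilon_1\epsilon_2\tau\|\lambda-\lambda'\|\le\|\nabla\varphi_\lambda(y)-\nabla\varphi_{\lambda'}(y)\|\le2C_0r_k .
\]
So $\Delta$ is covered by $|X^{k+1}|$ balls of radius $2C_0r_k/(\epsilon_1\epsilon_2\tau)$. Comparing $(m-1)$-dimensional volumes proves the first inequality. The others follow from $|X^{k+1}|\le(2^m-1)^{k+1}|X^0|$ and $2^m-1\le3^{m-1}$.
\end{proof}

\begin{remark}
In \cite{LMP}, sequences that eventually consist of Newton refinement steps are shown to converge locally superlinearly. Theorem~\ref{thm:size} shows that $\Theta(Y^k)$ converges at best linearly, even if each refinement lands exactly on the Pareto set. As long as the list has gaps, exploration keeps producing inaccurate points.
\end{remark}

\subsection{Results for Strongly Convex Objectives}
We now assume that every $f_j$ is $\mu$-strongly convex and that Assumption~\ref{ass:anchor} holds. Let $x(\lambda)$ be the minimizer of $f_\lambda$. The Pareto set is $\cP=\{x(\lambda):\lambda\in\Delta\}$, and it coincides with the stationary set \cite[Prop.~2.5]{HHIKT}. Clearly $\cP\subseteq\cL$. We use the standard inequalities
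\begin{equation}\label{eq:sc}
\max\Big\{\frac\mu2\|x-x(\lambda)\|^2,\ \frac{\|\nabla f_\lambda(x)\|^2}{2L}\Big\}\le f_\lambda(x)-f_\lambda(x(\lambda))\le\frac{\|\nabla f_\lambda(x)\|^2}{2\mu}.
\end{equation}
Together with the Lipschitz continuity of the residual, they give
\begin{equation}\label{eq:eb}
\mu\dist(x,\cP)\le\|v(x)\|\le L\dist(x,\cP).
\end{equation}
The \emph{covering radius} and the \emph{Hausdorff distance} of a finite set $X$ are
\[
R(X)=\max_{p\in\cP}\dist(p,X),\qquad d_H(X,\cP)=\max\Big\{R(X),\ \max_{x\in X}\dist(x,\cP)\Big\}.
\]
By \eqref{eq:eb}, residuals control the second term of $d_H$ for any set. The issue is $R(X)$. The next lemma shows that a large gap is always detected by a weight whose preferred points are far from the boundary.

\begin{lemma}\label{lem:gap}
For every $K\ge1$ there is $C_K>0$ with the following property. Let $X$ be one of the lists $X^k$, let $\rho>0$ bound the residuals of its points, and assume $R(X)>C_K\rho$. Then there is $\lambda\in\Delta$ such that, with $\phi=\min_{X}f_\lambda$:
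\begin{enumerate}[(a)]
\item if $f_\lambda(x)\ge\phi$, then $\|\nabla f_\lambda(x)\|>K\rho$;
\item if $f_\lambda(x)\le\phi$, $x\in\cL$ and $\|v(x)\|\le\rho$, then $\beta(x)>K\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $e(\lambda)=\min_Xf_\lambda-f_\lambda(x(\lambda))$ is continuous on $\Delta$. Set
\[
E=\frac{K^2\rho^2}{\mu},\qquad t=\Big(2+\sqrt{2L/\mu}\Big)\frac{K\rho}{\tau},\qquad \Delta_t=\{\lambda\in\Delta:\lambda\ge t\one\}.
\]
Since $C_K\rho<R(X)\le\operatorname{diam}\cL$, a large enough $C_K$ forces $\rho\le\rho_0$ and $\rho+2Mt\le\beta_0$. We look for $\lambda\in\Delta_t$ with $e(\lambda)=E$.

Let $w\in X$ weakly dominate the anchor, and write $v(w)=-\nabla f_{\lambda^0}(w)$ with $\lambda^0\in\Delta$. Transferring the smallest weight of $\lambda^0$ to another index shows that
\[
\beta_0\le\beta(w)\le\rho+2M\min_j\lambda^0_j .
\]
Hence $\lambda^0\in\Delta_t$, and in particular $mt\le1$. By \eqref{eq:sc}, $e(\lambda^0)\le\rho^2/(2\mu)<E$.

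Next, let $x(\nu)$ be at distance $R(X)$ from $X$, and put $\lambda^1=(1-mt)\nu+t\one\in\Delta_t$. Then $\|\nabla f_{\lambda^1}(x(\nu))\|\le mMt$, so $\|x(\lambda^1)-x(\nu)\|\le mMt/\mu$. Both $t$ and $\sqrt E$ are proportional to $\rho$. Thus, for $C_K$ large enough,
\[
\dist(x(\lambda^1),X)>C_K\rho-mMt/\mu\ge\sqrt{2E/\mu},
\]
and \eqref{eq:sc} gives $e(\lambda^1)>E$. As $\Delta_t$ is convex, it contains some $\lambda$ with $e(\lambda)=E$.

If $f_\lambda(x)\ge\phi$, then \eqref{eq:sc} gives $\|\nabla f_\lambda(x)\|^2\ge2\mu E=2K^2\rho^2$, which proves (a). In case (b), it gives $\|\nabla f_\lambda(x)\|\le\sqrt{2L/\mu}\,K\rho$. We have $\beta(x)=\|\nabla f_\xi(x)\|$ for some $\xi\in\Delta$ with a zero entry, so that $\|\lambda-\xi\|\ge t$. By Lemma~\ref{lem:short}(a), $\beta(x)\ge\tau t-\|\nabla f_\lambda(x)\|\ge2K\rho$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:hausdorff}
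Let $F$ be nondegenerate, with $\mu$-strongly convex components, and let Assumption~\ref{ass:anchor} hold. There is $C>0$ such that, for all $k$,
\[
\frac{r_k}{L}\le d_H(Y^k,\cP)\le Cr_k,\qquad\qquad d_H(X^{k+1},\cP)\le Cr_k .
\]
Conversely, $r_k^2\le2LM\,R(X^k)$. Hence $\Theta(Y^k)\to0$ if and only if $d_H(X^k,\cP)\to0$.
\end{theorem}
\begin{proof}
Take $K=C_0$ and any $\rho>r_k$. Suppose that $R(X^{k+1})>C_K\rho$, and let $\lambda$ be given by Lemma~\ref{lem:gap}. A minimizer $y$ of $f_\lambda$ over $X^{k+1}$ then has $\min\{\|\nabla f_\lambda(y)\|,\beta(y)\}>C_0\rho$, against Theorem~\ref{thm:pref}. Letting $\rho$ decrease to $r_k$, we obtain $R(Y^k)\le R(X^{k+1})\le C_Kr_k$. The displayed inequalities now follow from \eqref{eq:eb}.

For the converse, let $y\in Y^k$ have residual $r_k$. Since $\mathcal D(y,v(y))=-r_k^2$, the point $y'=y+v(y)/L$ satisfies $F(y')\le F(y)-\frac{r_k^2}{2L}\one$. Some $p\in\cP$ weakly dominates $y'$, and some $x\in X^k$ is within $R(X^k)$ of $p$. Thus
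\[
F(x)\le F(y)+\Big(MR(X^k)-\frac{r_k^2}{2L}\Big)\one .
\]
By Lemma~\ref{lem:book}(a) and the nondominance of the list, $F(x)<F(y)$ is impossible. So the term in parentheses is nonnegative.
\end{proof}

\begin{remark}
The test $\Theta(Y^k)\ge-\epsilon$ only involves gradients at the generated points, yet it guarantees that every Pareto optimal point is within $\mathcal O(\sqrt\epsilon)$ of the returned list. As with most error bounds, the constant depends on the problem, and our proof does not compute $\kappa$. Monitoring $s_k$ together with $r_k$, as in Proposition~\ref{prop:steps}, avoids this constant.
\end{remark}

\begin{remark}\label{rem:anchor}
If $F(y)\le F(x)$ and $v(x)=-\nabla f_\lambda(x)$, then $0\ge f_\lambda(y)-f_\lambda(x)\ge-\|v(x)\|\|y-x\|+\frac\mu2\|y-x\|^2$. Hence
\begin{equation}\label{eq:near}
F(y)\le F(x)\quad\Longrightarrow\quad\|y-x\|\le2\|v(x)\|/\mu .
\end{equation}
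So, if no list contains an anchor, every point $x$ of every list is within $2\|v(x)\|/\mu$ of a zero of $\beta$. By (N1), these zeros form a proper closed subset of $\cP$, and the lists cannot converge to $\cP$. The appearance of an anchor is therefore necessary for a run to succeed.
\end{remark}

\subsection{The End of Refinement with Two Objectives}
Theorem~\ref{thm:source} concerns $X^{k+1}$, and not $Y^k$. An inaccurate point could be deleted within the iteration that generates it, and thus escape the measure $\Theta(X^{k+1})$. For $m=2$, this cannot hide a gap for long. While no refinement takes place, the point at the edge of a gap stays in the list, and it never accepts the same step twice.

\begin{theorem}\label{thm:two}
Let $m=2$ and let the hypotheses of Theorem~\ref{thm:hausdorff} hold. There is $C>0$ with the following property. Let $\sigma>0$, and let $T\ge1$ be an integer with $\alpha_0\delta^TM\le\sqrt{2\sigma}$. If
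\[
\Theta(X^i)\ge-\sigma_i\ge-\sigma\qquad\text{for }i=k,\ldots,k+T,
\]
then $d_H(X^k,\cP)\le C\sqrt\sigma$.
\end{theorem}
\begin{proof}
Set $\rho=\sqrt{2\sigma}$, $s=\kappa\rho$ and $K=2+(c_1+L)\kappa$, so that $K\rho=2\rho+c_1s+Ls$. The lists $X^k,\ldots,X^{k+T}$ have residuals at most $\rho$, and the corresponding iterations contain no refinement. By \eqref{eq:eb}, it is enough to prove $R(X^k)\le C_K\rho$. Suppose the contrary. Take $\lambda$ and $\phi$ from Lemma~\ref{lem:gap}, and $x\in X^k$ with $f_\lambda(x)=\phi$.

\emph{Step 1: $x$ is not deleted during the iterations $k,\ldots,k+T-1$, and $\min_{X^i}f_\lambda=\phi$ for $i=k,\ldots,k+T$.}
We argue by induction. Let $k\le i<k+T$, with $x\in X^i$ and $\min_{X^i}f_\lambda=\phi$. We claim that $f_\lambda>\phi$ on $X^{i+1}\setminus X^i$.

Otherwise, some $y\in X^{i+1}\setminus X^i$ with $f_\lambda(y)\le\phi$ minimizes $f_\lambda$ over $X^{i+1}$. It comes from an exploration step: $y=z+\alpha d$, with $z\in X^i$ and $d=-\nabla f_j(z)$ for some $j\in\{1,2\}$. By Lemma~\ref{lem:short}(b), $\|y-z\|\le s$. Let $g=\nabla f_\lambda(z)$. Lemma~\ref{lem:gap} gives
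\[
\|g\|>K\rho>2\rho+c_1s,\qquad\|d\|\ge\beta(z)\ge\beta(y)-Ls>2\rho+c_1s .
\]
The vectors $g$, $-d$ and $-v(z)$ lie on a common line, since $m=2$. Let $\bar g$ be the point of that line closest to the origin, so that $\|\bar g\|\le\rho$. The vectors $g-\bar g$ and $-d-\bar g$ are parallel to each other and orthogonal to $\bar g$. Their norms are at least $\frac{\sqrt3}{2}\|g\|$ and $\frac{\sqrt3}{2}\|d\|$, respectively. Therefore
\[
|g^\top d|\ge\tfrac34\|g\|\|d\|-\|\bar g\|^2\ge\tfrac12\|g\|\|d\|.
\]
Moreover, $f_\lambda(y)\le f_\lambda(z)$ and convexity imply $g^\top d\le0$. So Lemma~\ref{lem:trial} applies: the search that accepted $y$ has an earlier trial point $\hat y$ with $f_\lambda(\hat y)<f_\lambda(y)$. By Lemma~\ref{lem:book}(c), this contradicts the choice of $y$, and the claim is proved.

If $x$ were deleted at iteration $i$, a point of $X^{i+1}$ would dominate it. That point would not belong to $X^i$ and would have $f_\lambda\le\phi$, against the claim. Hence $x\in X^{i+1}$ and $\min_{X^{i+1}}f_\lambda=\phi$.

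\emph{Step 2: the search from $x$ enters the gap.}
We have $\|\nabla f_\lambda(x)\|>2\rho+c_1s$. The set $I$ given by Lemma~\ref{lem:chain} at $x$ satisfies $\|v^I(x)\|>\rho$, so it is proper. By Lemma~\ref{lem:trial}, some trial point $\hat y=x+\alpha_0\delta^{h}v^I(x)$ satisfies $f_\lambda(\hat y)<\phi$ and $\alpha_0\delta^hM\ge\|\hat y-x\|>s\ge\rho$. In particular, $h\le T-1$.

By Step 1, the search from $x$ along $v^I(x)$ is carried out in each of the $T$ iterations $k,\ldots,k+T-1$, always with the same trial points. By Lemma~\ref{lem:book}(a) and (c), the accepted index strictly increases each time, so the last one is at least $T-1$. Hence a point of $X^{k+T}$ weakly dominates $\hat y$. This contradicts $\min_{X^{k+T}}f_\lambda=\phi$.
\end{proof}

The window in Theorem~\ref{thm:two} has length $T=\mathcal O(\log(1/\sigma))$. To find such windows we count the refinement steps. The argument is a packing version of the hypervolume count of \cite{CDGR,LMP}, restricted to a thin layer above the front.

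\begin{lemma}\label{lem:count}
For two strongly convex objectives, at most $\mathcal O(1/\epsilon)$ refinement steps of a run start from points with $\theta(x)<-\epsilon$. Here the constant also depends on $\gamma,\Gamma_1,\Gamma_2$.
\end{lemma}
\begin{proof}
The Armijo condition holds for all $\alpha\le2(1-\gamma)\Gamma_1/(L\Gamma_2^2)$. Hence there is $c_2>0$ such that every refinement step gives $F(z)\le F(x)-c_2\|v(x)\|^2\one$.

Fix $0<t\le M^2$, and consider the steps with $t<\|v(x)\|^2\le2t$. Let $x$ and $x'$ be the starting points of two of them, in chronological order. By Lemma~\ref{lem:book}(a), $F(z)<F(x')$ is impossible, so $\|F(x)-F(x')\|_\infty\ge c_2t$. On the other hand, \eqref{eq:sc} with the multiplier of $x$ gives $\min_j(f_j(x)-f_j(x'))\le t/\mu$, and the same holds with $x$ and $x'$ exchanged. If the values of $f_1-f_2$ at the two points differ by at most $t$, it follows that $\|F(x)-F(x')\|_\infty\le(1+1/\mu)t$.

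So an interval of length $t$ contains the value of $f_1-f_2$ for a bounded number of these steps. Since $f_1-f_2$ is bounded on $\cL$, there are $\mathcal O(1/t)$ of them. We conclude by summing over $t=2\epsilon,4\epsilon,8\epsilon,\ldots$
\end{proof}

\begin{corollary}\label{cor:two}
Let Assumption~\ref{ass:order} and the hypotheses of Theorem~\ref{thm:hausdorff} hold, with $m=2$.
\begin{enumerate}[(i)]
\item Let $\sigma_k=\sigma>0$ for all $k$, and let $\bar k$ be as in Theorem~\ref{thm:source}. Then $d_H(X^k,\cP)\le C\sqrt\sigma$ for all $k\ge\bar k$. Moreover, $|X^{\bar k}|=\Omega(\sigma^{-1/2})$ and $\bar k\ge\log_9(1/\sigma)-\mathcal O(1)$.
\item Let $\sigma_k=(k+1)^{-q}$ with $0<q<1$. Then $R(X^k)=\mathcal O(k^{-q/2})$ and $d_H(X^k,\cP)\to0$. The constant also depends on $q,\gamma,\Gamma_1,\Gamma_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Theorem~\ref{thm:two} applies at every $k\ge\bar k$. The set $\cP$ is a curve joining the two individual minimizers, which are distinct by (N1). It takes $\Omega(\sigma^{-1/2})$ balls of radius $C\sqrt\sigma$ to cover it, and $|X^{\bar k}|\le3^{\bar k}|X^0|$.

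(ii) By Assumption~\ref{ass:order}, each iteration $i\le k$ with $\Theta(X^i)<-\sigma_i$ refines a point with $\theta(x)<-\sigma_k$. By Lemma~\ref{lem:count}, there are $\mathcal O(k^q)$ such iterations. For large $k$, the interval $[k/2,k]$ thus contains $\Omega(k^{1-q})$ consecutive indices with $\Theta(X^i)\ge-\sigma_i$. Theorem~\ref{thm:two}, with $\sigma=(k/2)^{-q}$ and $T=\mathcal O(\log k)$, yields $i\le k$ with $\Theta(X^i)\ge-\sigma$ and $R(X^i)\le C\sqrt\sigma$. By Lemma~\ref{lem:book}(a) and \eqref{eq:near}, every point of $X^i$ is within $2\sqrt{2\sigma}/\mu$ of $X^k$. Hence $R(X^k)=\mathcal O(\sqrt\sigma)$. Theorem~\ref{thm:hausdorff} now gives $r_k\to0$, and then $d_H(X^k,\cP)\to0$.
\end{proof}

\section{Examples}\label{sec:examples}
We illustrate the hypotheses on the quadratic objectives
\[
f_j(x)=\tfrac12(x-a_j)^\top A(x-a_j),
\]
where $A$ is symmetric positive definite and $a_1,\ldots,a_m$ are affinely independent. Let $V$ be the span of the differences $a_i-a_j$. Then $\cP=\conv\{a_1,\ldots,a_m\}$ and $W(p)=AV$ on $\cP$. Condition (N1) always holds. Condition (N2) is equivalent to $V\cap AV=\{0\}$, which also implies (N3). For $m=2$, the problem is therefore nondegenerate exactly when $a_2-a_1$ is not an eigenvector of $A$.

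\begin{example}[Nondegeneracy is needed]
Let $A$ be the identity, let $\alpha_0\le1$, and let $X^0$ consist of the barycenter of $\cP$, which is an anchor. Here $z+v^I(z)$ is the projection of $z$ onto $\conv\{a_j:j\in I\}$, so every generated point lies in $\cP$. Thus $r_k=0$ for all $k$, although the lists are finite. The conclusions of Theorems~\ref{thm:pref}, \ref{thm:size} and~\ref{thm:hausdorff} all fail. Up to scaling, the benchmark JOS\_1 used in \cite{LM,LMP} has this exceptional form.
\end{example}

\begin{example}[An anchor is needed]
Take the nondegenerate problem with $A=\operatorname{diag}(1/2,1/4)$, $a_1=(0,0)$ and $a_2=(1,1)$. Let $\alpha_0=1$ and $X^0=\{(-1,0)\}$. Refine by steepest descent, and explore $I=\{1\}$ first. At $x=(-t,0)$, with $t>0$, we have $\nabla f_1(x)^\top\nabla f_2(x)\ge\|\nabla f_1(x)\|^2$, so $v(x)=v^{\{1\}}(x)=(t/2,0)$. Refinement keeps the point on this half-line. The first trial point halves $t$, improves both objectives and interrupts the exploration. The list remains a single point and converges to $a_1$, while $r_k\to0$. This also shows that $\beta$ cannot be removed from Theorem~\ref{thm:pref}.
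\end{example}

\section{Conclusions}\label{sec:concl}
On generic problems, Front Descent does not achieve accuracy and coverage separately. Once the list has an anchor, the points generated in an iteration can all be nearly stationary only if the list is large and, in the strongly convex case, close to the whole Pareto set. The stationarity measure of \cite{LMP} thus gives a stopping test for coverage. For the same reason, its value on the generated points cannot converge superlinearly, whatever the refinement direction.

The analysis uses all the proper subsets of objectives at every processed point. It does not cover implementations that skip subsets or apply crowding heuristics. Two questions remain open: whether Theorem~\ref{thm:two} holds for $m\ge3$, where exploration steps can run along the edge of a gap, and whether the exponent $m-1$ in Theorem~\ref{thm:size} can be increased.

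\end{document}
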